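\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\renewcommand{\hat}{\widehat}
\newcommand{\nr}{\lfloor nr\rfloor}

\title{Boosting: Why the Iterated HP Filter Is Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
We give a short and elementary proof of the theorem of Phillips and Shi that the
boosted Hodrick--Prescott filter recovers a stochastic trend. It rests on one finite
sample inequality: the squared residual at any date is bounded by a Cauchy kernel sum
of the squared movements of the data about that date. The inequality holds for the exact
filter, end points included, and is proved by matrix algebra. No strong approximation,
series expansion of the limit process, or pseudo-differential calculus is needed.
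The same proof covers every trend with a continuous limit, and a short supplement
covers structural breaks.}

\begin{quote}
\emph{For the smoothing spline estimator, we must come to terms with the fact that the
estimator is defined implicitly as the solution \ldots\ of a minimization problem.}
\citet{EL}
\end{quote}

\section{Introduction}

The study of business cycles usually begins with the removal of a trend, and the most
familiar tool for this is the filter of \citet{HP} (hereafter HP), which descends from
\citet{W}. For data $x_1,\dots,x_n$ the HP trend minimizes
\[
\sum_{t=1}^n(x_t-f_t)^2+\lambda\sum_{t=2}^{n-1}(f_{t+1}-2f_t+f_{t-1})^2 .
\]
\citet{PJ} (hereafter PJ) found that customary practice is well described by the rate
$\lambda=\mu n^4$, and that at this rate part of a stochastic trend stays in the
residual. \citet{PS} (hereafter PS) proposed filtering the residual repeatedly, $m$
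passes in all, and called the result the boosted HP (bHP) filter. Their main theorem
says that if the standardized data converge weakly to Brownian motion and
$m\to\infty$, then the standardized bHP trend has the same limit. Two further theorems
allow for a polynomial drift and for a break in the drift.

The proof in PS passes through a chain of approximations. The data are coupled to a
Brownian motion by a strong approximation. The Brownian motion is replaced by a growing
section of its Karhunen--Lo\`eve expansion. The HP matrix is replaced by a lag operator
that omits the end corrections, and the action of this operator on each term of the
expansion is evaluated with the pseudo-differential calculus of PJ. The simplest version
we know is that of \citet{MPS}. They gather the operator calculations into one lemma on
exponential functions and keep the coupling, the expansion and the lag operator.

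The present paper removes all of these approximations. As the header quotation suggests,
the difficulty with a penalized smoother is that its weights are not in plain view. We
bound two sums of squares of the exact bHP weights and apply the Cauchy--Schwarz
inequality. This shows, for every data vector, that the filter is a local average over
about $nm^{-1/4}$ observations. Consistency is then the statement that local averages
reproduce continuous functions. The argument is self-contained apart from the
diagonalization of a symmetric matrix and the continuous mapping theorem.

Two bodies of earlier work are related to ours. The first concerns the filter itself.
\citet{MPS} extend the PS theorem to higher order integrated and local to unity series,
and \citet{BSP} extend it to long range dependence. Explicit formulas for the HP
weights are given by \citet{dJS} and \citet{CM}, but we do not need them. The second
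supplies our tools, each of which is classical. The eigenvalue view of $L_2$-boosting is
that of \citet{BY}. The kernel interpretation of spline smoothing is due to \citet{Sil}.
Our Step~1 consists of discrete forms of the Landau and Sobolev inequalities, and their
use in Step~2 parallels a reproducing kernel bound for splines in
\citet[Section 2]{EL}. Controlling a sum by two weighted sums of squares is the idea of
the inequality of \citet{Car}. Localizing a function of an operator by commuting it with
the coordinate, as in Step~3, is a standard method for Schr\"odinger operators
\citep[e.g.,][]{JN}. What we add is the observation that the commutator of the bHP matrix
with time is a convolution of the boosting increments, which can be bounded uniformly in
$m$ and $n$.

Section~\ref{sec:bhp} defines the filter and states the results, and
Section~\ref{sec:conc} concludes. All proofs are in Appendix~A.

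\section{The Boosted HP Filter}\label{sec:bhp}

\subsection{The Boosting Algorithm}

Let $n\ge3$ and $\lambda=\mu n^4$, with $\mu>0$ fixed throughout. Let $D'$ be the
$(n-2)\times n$ matrix defined by $(D'v)_s=v_{s+1}-2v_s+v_{s-1}$ for $2\le s\le n-1$,
and put
\[
A=\lambda DD',\qquad S=(I+A)^{-1},\qquad R=I-S=AS .
\]
The HP trend of $x=(x_1,\dots,x_n)'$ is $Sx$ and the residual is $Rx$. After $m$ passes
the residual is $R^mx$, so the bHP trend is
\[
\hat f^{(m)}=B_mx,\qquad B_m=I-R^m .
\]
The following inequality involves no assumption about the data.

\begin{prop}\label{prop}
Let $h=nm^{-1/4}$. There is a constant $C$, depending only on $\mu$, such that for all
$n\ge3$, $m\ge1$, $x\in\mathbb R^n$ and $1\le t\le n$,
\begin{equation}\label{key}
\bigl(\hat f^{(m)}_t-x_t\bigr)^2\le C\sum_{s=1}^n\frac{h}{h^2+(s-t)^2}\,(x_s-x_t)^2 .
\end{equation}
\end{prop}

The bandwidth $h$ is a fraction $m^{-1/4}$ of the sample. For the HP filter this
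fraction stays fixed as $n$ grows, and boosting drives it to zero.

\subsection{Asymptotic Theory}

We write $\rightsquigarrow$ for weak convergence, which for processes is in the Skorohod
space $D[0,1]$. A subscript $\nr$ is read as $1$ when $r<1/n$. The data may form a
triangular array, and $d_n>0$ is any normalizing sequence.

\begin{thm}\label{thm:main}
Suppose that $d_n^{-1}x_{\nr}\rightsquigarrow X(r)$ in $D[0,1]$, where $X$ has
continuous paths. If $m\to\infty$ at any rate as $n\to\infty$, then
\[
d_n^{-1}\max_{1\le t\le n}\bigl|\hat f^{(m)}_t-x_t\bigr|\to_p0
\qquad\text{and}\qquad
d_n^{-1}\hat f^{(m)}_{\nr}\rightsquigarrow X(r)\quad\text{in }D[0,1].
\]
\end{thm}

\begin{description}
\item[Remarks]
\item[(i)] Theorem 1 of PS is the case in which $d_n=\sqrt n$ and $X$ is a Brownian
motion $B$. Their Theorem 2 adds a drift $\sum_{j=0}^J\beta_{n,j}t^j$ with
$n^{j-1/2}\beta_{n,j}\to\beta_j$, and is the case $X(r)=\sum_{j=0}^J\beta_jr^j+B(r)$.
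Integrated Brownian motions, Ornstein--Uhlenbeck processes and fractional Brownian
motions are also continuous, so the limits studied by \citet{MPS} and \citet{BSP}
need no separate treatment.
\item[(ii)] Inequality \eqref{key} implies that the absolute row sums of $B_m$ are
bounded uniformly in $m$ and $n$. Such a bound is what allows the data to be replaced by
a uniformly close series before filtering. The proof in PS makes that replacement
without stating a bound, so Proposition~\ref{prop} also justifies this step.
\item[(iii)] Since \eqref{key} holds path by path, the proof applies unchanged to a
data-dependent $m$ that diverges in probability. We make no claim that any particular
stopping rule has this property.
\end{description}

We next allow the limit to jump at fixed points $0<r_1<\dots<r_K<1$ by fixed amounts
$\gamma_1,\dots,\gamma_K$.

\begin{thm}\label{thm:break}
Let $x_t=y_t+d_n\sum_{k=1}^K\gamma_k\mathbf 1\{t\ge\lfloor nr_k\rfloor\}$, where
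$d_n^{-1}y_{\nr}\rightsquigarrow Y(r)$ in $D[0,1]$ and $Y$ has continuous paths. Put
$X(r)=Y(r)+\sum_k\gamma_k\mathbf 1\{r\ge r_k\}$. If $m\to\infty$ as $n\to\infty$, then
$d_n^{-1}\hat f^{(m)}_{\nr}\rightsquigarrow X(r)$ for each
$r\in[0,1]\setminus\{r_1,\dots,r_K\}$. If also $m/n^4\to0$, then for each $k$
\[
d_n^{-1}\hat f^{(m)}_{\lfloor nr_k\rfloor}\rightsquigarrow
\tfrac12\bigl\{X(r_k^-)+X(r_k^+)\bigr\}.
\]
\end{thm}

In Theorem 3 of PS, a stochastic trend is accompanied by a polynomial drift that breaks
at $\lfloor nr_1\rfloor$ and has standardized limit $g$. Take $d_n=\sqrt n$ and
$\gamma_1=g(r_1^+)-g(r_1^-)$. Once the step is subtracted, the standardized drift
converges uniformly to the continuous function $g(r)-\gamma_1\mathbf 1\{r\ge r_1\}$.
Theorem~\ref{thm:break} therefore contains their result. Their condition $m/n\to0$ is
not needed away from the break, and is weakened to $m/n^4\to0$ at the break. The exponent
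$4$ cannot be raised. If $m/n^4\to\infty$, then $h\to0$ and \eqref{key} shows that a
step is reproduced at every date, so that the limit at the break is $X(r_k^+)$.

\section{Conclusion}\label{sec:conc}

The bHP filter is consistent because $m$ passes of the HP filter produce a local average
over a fraction $m^{-1/4}$ of the sample. This is a property of the matrix $B_m$ and can
be established before any model for the data is chosen. The only features of a trend
that matter in Theorem~\ref{thm:main} are its size and its modulus of continuity.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section{Proofs}

We write $\|\cdot\|$ for the Euclidean norm, $e_t$ for the $t$th unit vector, and
$\Delta v=(v_{s+1}-v_s)_{s=1}^{n-1}$. Inequalities between symmetric matrices are in
the positive semidefinite order. The constant $C$ may change from line to line and
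never depends on $n$, $m$, $t$ or the data.

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
Fix $t$ and let $w=B_me_t$, so that $\hat f^{(m)}_t=w'x$. Since $A$ annihilates
constant vectors, $\sum_sw_s=1$ and $\hat f^{(m)}_t-x_t=\sum_sw_s(x_s-x_t)$. By
Cauchy--Schwarz, \eqref{key} holds if $\sum_s\{h^2+(s-t)^2\}w_s^2\le Ch$. It is
therefore enough to show that
\begin{equation}\label{goal}
\sum_sw_s^2\le C/h\qquad\text{and}\qquad\sum_s(s-t)^2w_s^2\le Ch .
\end{equation}

\medskip\noindent\textbf{Step 1: Two inequalities for differences.}
For $0<b\le n$ and $v\in\mathbb R^n$ put $\|v\|_b=\|v\|+b^2\|D'v\|$. Then
\begin{equation}\label{diff}
b\,\|\Delta v\|\le8\|v\|_b\qquad\text{and}\qquad b\,v_t^2\le17\|v\|_b^2 .
\end{equation}
Indeed, let $k=\lceil b/2\rceil$. For $s\le n/2$ we have $s+k\le n$ and
\[
k(v_{s+1}-v_s)=v_{s+k}-v_s-\sum_{l=1}^{k-1}(k-l)(D'v)_{s+l}.
\]
By the triangle inequality, the part of $\Delta v$ with $s\le n/2$ has norm at most
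$2\|v\|/k+(k-1)\|D'v\|/2\le4\|v\|_b/b$. Reversing time gives the same bound for the
other part, which proves the first inequality. The second follows from it, because
\[
v_t^2\le\min_sv_s^2+\sum_s|v_{s+1}^2-v_s^2|\le\|v\|^2/b+2\|v\|\,\|\Delta v\| .
\]

\medskip\noindent\textbf{Step 2: The size of the weights.}
Let $P_j=SR^{j-1}$ be the increment contributed by the $j$th pass, and let
$h_j=nj^{-1/4}$. The matrices $A,R,P_j,B_j$ have a common orthonormal eigenbasis, so
inequalities among them can be checked and multiplied eigenvalue by eigenvalue. We have
$0\le R\le I$, $P_1\ge P_2\ge\dots\ge0$, $B_j=P_1+\dots+P_j$ and $AB_j=R+\dots+R^j$.
Hence, for $j\le m$,
\[
0\le jP_j\le B_j\le B_m\le I,\qquad AB_j\le jI .
\]
If $Q$ is either $jP_j$ or $B_j$, it follows that $Q^2\le B_m$ and $QAQ\le jB_m$.
As $h_j^4\|D'Qv\|^2=v'QAQv/(\mu j)$, this gives
\begin{equation}\label{spec}
\|Qv\|_{h_j}\le(1+\mu^{-1/2})\,(v'B_mv)^{1/2}\qquad\text{for all }v .
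\end{equation}
Take $j=m$, $Q=B_m$ and $v=e_t$, for which $v'B_mv=w_t\ge0$. Then \eqref{diff} and
\eqref{spec} give $hw_t^2\le Cw_t$. Since $B_m^2\le B_m$, we obtain the first half of
\eqref{goal}:
\begin{equation}\label{size}
\|w\|^2\le w_t\le C/h .
\end{equation}

\medskip\noindent\textbf{Step 3: The spread of the weights.}
Let $T=\mathrm{diag}(s-t)_{s=1}^n$, so that the second half of \eqref{goal} reads
$\|Tw\|^2\le Ch$. Put $T_0=\mathrm{diag}(s-t)_{s=2}^{n-1}$ and
$(Ev)_s=v_{s+1}-v_{s-1}$ for $2\le s\le n-1$. By direct calculation and \eqref{diff},
\begin{equation}\label{T}
\begin{gathered}
T\text{ and }T_0\text{ are symmetric},\qquad Te_t=0,\qquad D'T=T_0D'+E,\\
\|Ev\|\le C\|v\|_b/b\quad\text{for all }v\text{ and }0<b\le n .
\end{gathered}
\end{equation}
Only these properties of $T$ will be used. Subtracting from
$AT=\lambda(DT_0D'+DE)$ its transpose gives $AT-TA=\lambda(DE-E'D')$. Also
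$RT-TR=TS-ST=S(AT-TA)S$. Telescoping, with $i,j\ge1$, we find
\[
TB_m-B_mT=R^mT-TR^m=\sum_{i+j=m+1}R^{i-1}(RT-TR)R^{j-1}=\sum_{i+j=m+1}P_i(AT-TA)P_j .
\]
Applied to $e_t$, this identity becomes
\begin{equation}\label{comm}
Tw=\mu n^4\sum_{i+j=m+1}\bigl\{(D'P_i)'\,EP_je_t-(EP_i)'\,D'P_je_t\bigr\}.
\end{equation}
By \eqref{spec} with $Q=jP_j$ and \eqref{T} with $b=h_j$,
\[
\|D'P_jv\|\le Cn^{-2}j^{-1/2}(v'B_mv)^{1/2},\qquad
\|EP_jv\|\le Cn^{-1}j^{-3/4}(v'B_mv)^{1/2}.
\]
With $v=e_t$ these bound the right-hand factors in \eqref{comm}. Because
$v'B_mv\le\|v\|^2$, they also bound the operator norms of the left-hand factors. Thus
\[
\|Tw\|\le Cn\,w_t^{1/2}\sum_{i+j=m+1}i^{-1/2}j^{-3/4}.
\]
In every term $i>m/2$ or $j>m/2$, so the sum is at most
\[
(m/2)^{-1/2}\sum_{j\le m}j^{-3/4}+(m/2)^{-3/4}\sum_{i\le m}i^{-1/2}\le10\,m^{-1/4}.
\]
Therefore $\|Tw\|^2\le Ch^2w_t\le Ch$ by \eqref{size}, and \eqref{goal} is proved.
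\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $X_n(r)=d_n^{-1}x_{\nr}$ and
$\omega(X_n,\delta)=\sup_{|r-r'|\le\delta}|X_n(r)-X_n(r')|$. For any $\delta>0$,
\begin{equation}\label{tail}
\sum_{k\ge1}\frac h{h^2+k^2}\le\frac\pi2,\qquad
\sum_{k>\delta n}\frac h{h^2+k^2}\le\frac{2h}{\delta n}=\frac2{\delta m^{1/4}} .
\end{equation}
Splitting the sum in \eqref{key} at $|s-t|=\delta n$ gives
\[
d_n^{-2}\max_t\bigl(\hat f_t^{(m)}-x_t\bigr)^2\le
C\,\omega(X_n,\delta)^2+\frac C{\delta m^{1/4}}\sup_rX_n(r)^2 .
\]
Skorohod convergence to a continuous path is uniform, so the continuous mapping theorem
gives $\sup_r|X_n(r)|=O_p(1)$ and
$\omega(X_n,\delta)\rightsquigarrow\omega(X,\delta)$. Moreover $\omega(X,\delta)\to0$
almost surely as $\delta\to0$. Letting $n\to\infty$ and then $\delta\to0$ proves the
first assertion. The second follows because $d_n^{-1}\hat f^{(m)}_{\nr}$ is within
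uniform distance $o_p(1)$ of $X_n(r)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:break}}]
By linearity and Theorem~\ref{thm:main} applied to $y$, it suffices to consider one
deterministic step $z_s=\mathbf 1\{s\ge\tau\}$, where $\tau=\lfloor nr_0\rfloor$ and
$0<r_0<1$. Constants may now depend on $r_0$.

\medskip\noindent\textbf{(i) Away from the break.}
Let $t=\nr$ with $r\ne r_0$, and let $\delta=|r-r_0|/2$. For large $n$ we have
$z_s=\mathbf 1\{r>r_0\}$ whenever $|s-t|\le\delta n$. Then \eqref{key} and \eqref{tail}
give $(B_mz)_t\to\mathbf 1\{r>r_0\}$.

\medskip\noindent\textbf{(ii) At the break.}
Let $t=\tau$ and $w=B_me_\tau$. We show that $w$ is nearly symmetric about $\tau$ by
applying Step~3 to a reflection. Fix an even, twice continuously differentiable
function $\chi$ with $\chi(0)=1$ and $\chi(u)=0$ for
$|u|\ge\frac12\min(r_0,1-r_0)$. Put $\chi_s=\chi((s-\tau)/n)$ and $s^*=2\tau-s$. Take
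$n$ so large that $3\le s,s^*\le n-2$ whenever $\chi_s\ne0$, and read terms with a zero
coefficient as zero.

Define $M$ by $(Mv)_s=\chi_sv_{s^*}$ for $1\le s\le n$, and define $M_0$ by the same
formula on the indices $2,\dots,n-1$. Both matrices are symmetric, since
$\chi_{s^*}=\chi_s$, and $Me_\tau=e_\tau$. Furthermore
\[
(D'Mv-M_0D'v)_s=(\chi_{s+1}-\chi_s)(v_{s^*-1}-v_{s^*+1})
+(\chi_{s+1}-2\chi_s+\chi_{s-1})\,v_{s^*+1},
\]
so that $n\|D'Mv-M_0D'v\|\le C(\|\Delta v\|+\|v\|/n)\le C\|v\|_b/b$ for $0<b\le n$.
Hence \eqref{T} holds with $n(M-I)$, $n(M_0-I)$ and $n(D'M-M_0D')$ in place of $T$,
$T_0$ and $E$, and Step~3 gives $n\|Mw-w\|\le Ch^{1/2}$. We also have
$|1-\chi_s|\le C|s-\tau|/n$. By Cauchy--Schwarz and \eqref{goal},
\[
\sum_s|(Mw)_s-w_s|+\sum_s|(1-\chi_s)w_s|\le C(h/n)^{1/2}=Cm^{-1/8}.
\]
Since $\sum_{s>\tau}(Mw)_s=\sum_{s<\tau}\chi_sw_s$, it follows that
$\sum_{s>\tau}w_s=\sum_{s<\tau}w_s+O(m^{-1/8})$. The weights sum to one, so
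\[
(B_mz)_\tau=\sum_{s\ge\tau}w_s=\tfrac12+\tfrac12w_\tau+O(m^{-1/8}).
\]
By \eqref{size}, $0\le w_\tau\le Cm^{1/4}/n$, which tends to zero when $m/n^4\to0$.
Thus $(B_mz)_\tau\to\frac12$.
\end{proof}

\end{document}
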